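# On Learning Invariant Counterfactual Explanations at Minimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual explanation tells a rejected person what to change, but an equally accurate model may reject the changed input too. Pawelczyk, Broelemann and Kasneci (2020) asked whether recommendations can be made invariant to this *predictive multiplicity* at minimal cost. We answer their question for every model class of finite VC dimension $v$, every bounded cost function and every population. Call a recommendation policy $\delta$-invariant if each near-optimal model rejects at most a $\delta$ fraction of its recommendations. From $O\big((v\log\frac1\delta+\log\frac1\beta)/(\gamma^2\delta)\big)$ unlabelled applicants, we learn a policy that is $(1+\gamma)\delta$-invariant with probability $1-\beta$. Its expected cost is at most $\beta$ above that of *every* $\delta$-invariant policy, however complex. This sample size is optimal in all four parameters, already for linear classifiers. The method has an oracle-efficient implementation. For ellipsoids of linear models we give an approximation by convex programming whose guarantee does not depend on the dimension, and we show that its exponent is optimal under the Small-Set Expansion Hypothesis.

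## 1 INTRODUCTION

A counterfactual explanation gives a person who was turned down by a classifier a nearby input that the classifier accepts. Acting on it takes time. Meanwhile the classifier may be replaced by another one that fits the data equally well. How cheap can a recommendation be if it has to survive that replacement?

**An open question.** Pawelczyk et al. (2020) compared two kinds of methods under such predictive multiplicity (Breiman, 2001; Marx et al., 2020). *Sparse* methods return the cheapest accepted point, and *data support* methods return a point that resembles the data. For each of several near-optimal models, they measured the fraction of recommendations that the model still accepts. Data support turned out to be more invariant and more expensive. They closed by asking whether invariance can be obtained at minimal cost.

Their measure is now a standard way to evaluate robust counterfactuals (Jiang et al., 2024). Taking it as the constraint makes the question precise:

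> Among all policies for which every near-optimal model rejects at most a $\delta$ fraction of the recommendations, find the cheapest.

**Two obstacles.** This problem differs from the usual search for one counterfactual.

- (a) The constraint couples all applicants. The best advice for one person depends on where the others are sent, and the population is known only through a sample.
- (b) Standard generalization arguments do not apply directly. The policies are unrestricted, and infinitely many models are evaluated at points that the method itself creates from the sample.

**Our contributions.**

- **Invariance at minimal cost.** We place each new applicant in a random half of the past applicants, solve the problem for that cohort, and keep only the new applicant's recommendation. This competes with all policies, using a sample whose size depends on the models only through their VC dimension (proposition 1, our main result).
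- **A matching lower bound.** No method can improve this sample size by more than a constant factor, and finite VC dimension is necessary (proposition 2).
- **Algorithms and their limit.** The method reduces to polynomially many oracle calls (proposition 3). For linear models, convex programming gives $3\delta$-invariance on an ellipsoidal $\epsilon$-level set, at the optimal cost for the $O(\epsilon/\delta)$-level set (proposition 4). Under the Small-Set Expansion Hypothesis, the exponent of $\delta$ cannot be improved in polynomial time (proposition 5).

**Structure.** Section 2 reviews earlier approaches and defines the problem. Section 3 states the guarantees, section 4 works out examples, and section 5 concludes. The proofs are in the appendices.

## 2 RELATED WORK

A classifier $g:\mathbb R^d\to\mathbb R$ *rejects* $z$ if $g(z)\le0$, and we write $\ell_g(z)=\mathbf 1[g(z)\le 0]$. Rejected applicants $x$ come from an unknown distribution $P$. An applicant is described by features and any side information, such as which inputs they can change.

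Each applicant has a known nonempty set $A(x)\subseteq\mathbb R^d$ of admissible recommendations and a known cost $c(x,z)\in[0,1]$. The set $A(x)$ can encode acceptance by the deployed model $f$, immutable inputs, causal constraints or data support.

Let $G$ be a set of competing classifiers, fixed before applicants are sampled. The main example is the $\epsilon$-*level set*: all models in a class $\mathcal F$ whose training error exceeds that of $f$ by at most $\epsilon$. The class may be a union, for instance of linear models, forests and networks of bounded size. Let $v\ge1$ bound the VC dimension of $\{\ell_g:g\in G\}$. Logarithms are natural, $|z|$ is the Euclidean norm, and we make the usual measurability assumptions.

### 2.1 Pointwise Approaches

**Definition 1 (Pointwise invariant recommendation).** A point $z\in A(x)$ is pointwise invariant if every $g\in G$ accepts it.

Most worst-case methods pursue this goal, or a surrogate for it, one individual at a time. They treat:

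- parameter balls around generalized linear models (Upadhyay et al., 2021; Kayastha et al., 2024; Kyaw et al., 2025);
- ellipsoidal level sets (Turbal et al., 2026);
- finite lists of models (Leofante et al., 2023; Jabbari, 2026).

Jabbari also computes near-optimal randomized recommendations for one individual against a finite list. Other work assumes that the model changes at random (Hamman et al., 2023). Pointwise invariance is the strongest promise, but section 4 shows that it can be very expensive or impossible.

### 2.2 Population Approaches

**Definition 2 (Invariant policy).** A policy $\pi$ assigns to each $x$ a distribution $\pi(x)$ on $A(x)$. With $x\sim P$ and $z\sim\pi(x)$, put

$$\mathrm{cost}(\pi)=\mathbb E\,c(x,z),\qquad \mathrm{inv}_G(\pi)=\sup_{g\in G}\Pr[g\text{ rejects }z].$$

The policy is $\delta$-*invariant* if its invalidation rate $\mathrm{inv}_G(\pi)$ is at most $\delta$. We write $\mathrm{OPT}_G(\delta)$ for the infimum of the costs of all such policies, which is $\infty$ if there are none.

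Ehyaei et al. (2025) also plan recommendations for a whole population, with the aim of limiting congestion. For finite $G$, definition 2 is a stochastic allocation problem, where the known guarantees depend on $\log|G|$ (Kesselheim et al., 2014; Agrawal and Devanur, 2015; Devanur et al., 2019). These give no bound for infinite level sets. Policy learning bounds instead restrict the complexity of the policies (Athey and Wager, 2021).

Two earlier ideas are closest to our method. Kesselheim et al. (2014) solve an offline problem that includes the current arrival and follow only that arrival's part of the solution. Montasser (2026) and Hanneke and Shaeiri (2026) use bagging to learn adversarially robust *classifiers* with samples linear in the VC dimension. The latter compare retained and omitted sample points, as we do. Our step is to combine the two ideas: once the new applicant is included, the out-of-bag and in-bag averages are exactly equal for every model. To our knowledge, no earlier result shows that $\mathrm{OPT}_G(\delta)$ can be approached from finite samples for general VC classes.

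## 3 COST GUARANTEES

### 3.1 Invariance at Minimal Cost

A *cohort* is a list of $m$ applicants $x_1,\dots,x_m$. An *assignment* $\mathbf z$ gives each member a point $z_i\in A(x_i)$. Put

$$\mathrm{cost}(\mathbf z)=\frac1m\sum_i c(x_i,z_i),\qquad \mathrm{rate}_G(\mathbf z)=\sup_{g\in G}\frac1m\sum_i\ell_g(z_i).$$

A *solver* is any procedure, possibly randomized, that maps cohorts to assignments. The *exact solver* returns a solution of

$$\min_{\mathbf z}\ \mathrm{cost}(\mathbf z)\quad\text{subject to}\quad \mathrm{rate}_G(\mathbf z)\le(1+\gamma/3)\delta. \tag{1}$$

If (1) is infeasible, it minimizes the rate instead. We assume that minima are attained. Any tolerance allowed in minimizing the cost is simply added to the cost bounds below.

**Definition 3 (Bagged cohort policy).** Let $S$ consist of $n=2m-1$ independent draws from $P$. For each new applicant $x$, the policy $\pi_S$ does the following.

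1. It draws $m-1$ members of $S$ afresh, uniformly and without replacement.
2. It adds $x$, shuffles the cohort uniformly and runs the solver.
3. It returns the point assigned to $x$.

**Proposition 1 (Invariance at minimal cost).** *There is a universal constant $C$ with the following property. Let $\delta,\beta\in(0,\frac12]$ and $\gamma\in(0,1]$, and suppose that $\mathrm{OPT}_G(\delta)<\infty$. If*

$$n\ \ge\ C\,\frac{v\log(1/\delta)+\log(1/\beta)}{\gamma^2\delta}, \tag{2}$$

*then the bagged cohort policy with the exact solver satisfies*

$$\Pr_S\big[\mathrm{inv}_G(\pi_S)\le(1+\gamma)\delta\big]\ge1-\beta,\qquad \mathbb E_S\,\mathrm{cost}(\pi_S)\le \mathrm{OPT}_G(\delta)+\beta. \tag{3}$$

*Moreover, $\mathrm{cost}(\pi_S)\le\mathrm{OPT}_G(\delta)+\beta+2\sqrt{\log(3/\beta)/n}$ with probability at least $1-\beta$.*

The proof is in appendix A. We point out two consequences.

- **The replacement model may be chosen last.** The supremum over $G$ is inside the probability. The guarantee holds even if the decision maker picks $g$ after inspecting the sample and the policy.
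- **Complicated actions need no extra data.** Bound (2) does not depend on $P$, on the cost function, or on the size and shape of the sets $A(x)$.

**Remark 1 (Removing the slack).** Suppose that some $\delta/2$-invariant policy exists and $\gamma\le\frac12$. Mixing it in with weight $2\gamma$ gives $\mathrm{OPT}_G((1-\gamma)\delta)\le\mathrm{OPT}_G(\delta)+2\gamma$. Running the method at level $(1-\gamma)\delta$ then gives $\delta$-invariance at expected cost at most $\mathrm{OPT}_G(\delta)+2\gamma+\beta$.

**Remark 2 (Groups and negative surprise).** The proof applies to any family of $[0,1]$-valued functions of $(x,z)$ of pseudo-dimension at most $v$, in place of the $\ell_g$. Here are two uses.

- Let $B$ range over a family of groups of VC dimension $v'$. Take the function equal to $\ell_g(z)$ for $x\in B$ and to $\delta$ otherwise. These functions have pseudo-dimension $O(v+v')$. The method then competes with all policies that are $\delta$-invariant within every group, and its invalidation rate within each group $B$ is at most $\delta+\gamma\delta/P(B)$.
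- For nonconstant affine $g$, take the distance from $z$ to $\{g>0\}$ in any norm, capped at one. These functions have pseudo-dimension at most $d+1$. The method then controls the additional effort needed after a change of model, in the spirit of the *cost of negative surprise* of Pawelczyk et al. (2020).

**Remark 3 (Level sets of the true error).** Let $f\in\mathcal F$, where $\mathcal F$ has VC dimension $v$. An independent labelled sample of size $O((v+\log\frac1\beta)/\eta^2)$ estimates all errors within $\eta/2$, with probability $1-\beta$. Its empirical $(\epsilon+\eta)$-level set then lies between the true $\epsilon$- and $(\epsilon+2\eta)$-level sets. Using it as $G$ gives invariance on the smaller set at the optimal cost for the larger one.

### 3.2 How Many Applicants Are Necessary

**Proposition 2 (Matching lower bound).** *Let $\gamma,\beta\le\frac18$ and $\delta\le\frac1{64}$. Say that a method succeeds if, for every $P$ with $\mathrm{OPT}_G(\delta)<\infty$, it turns $n$ samples into a $(1+\gamma)\delta$-invariant policy with probability at least $1-\beta$. In each case below there are a level set $G$ and admissible sets of size at most two for which success requires the stated sample size, even if all costs are zero.*

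*(a) For affine classifiers on $\mathbb R^d$ with $d\ge2$,*

$$n=\Omega\!\left(\frac{d\log(1/\delta)+\log(1/\beta)}{\gamma^2\delta}\right).$$

*(b) For every class $\mathcal F$ of VC dimension at least $v\ge3$,*

$$n=\Omega\!\left(\frac{v+\log(1/\beta)}{\gamma^2\delta}\right).$$

The proof is in appendix B. Part (a) shows that (2) is optimal up to a universal constant. Part (b) and proposition 1 show that the level sets of a class admit a common, distribution-free sample bound if and only if the class has finite VC dimension.

### 3.3 Computing the Recommendations

Program (1) may be hard to solve exactly, and its constraints cannot in general be listed. It can be replaced by calls to two oracles.

- An *auditor* takes a list of points and returns a model in $G$ that rejects as many of them as possible. Marx et al. (2020) solve programs of this kind to measure multiplicity.
- A *sampler* takes $x$, models $g_1,\dots,g_t$ and weights $\lambda_j\ge0$. It draws $z\in A(x)$ with probability proportional to $\exp\big(-\lambda_0c(x,z)-\sum_{j=1}^t\lambda_j\ell_{g_j}(z)\big)$. This is a randomized counterfactual search against a finite ensemble.

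**Proposition 3 (Oracle efficiency).** *Suppose that every $A(x)$ has at most $N$ elements and that $\beta\le\gamma$. Under the conditions of proposition 1, guarantee (3) is attained by a solver whose running time and number of oracle calls are polynomial in $n$, $1/\beta$ and $\log N$.*

Appendix C proves this by a standard no-regret argument against an auditor, as used for subgroup fairness by Kearns et al. (2018).

For linear models, convex programming can replace both oracles. Let $d\geq 2$ and $g_\theta(z)=\theta^\top z$, where a constant coordinate of $z$ may supply an intercept. For a positive definite matrix $Q$, put

$$G_\epsilon=\{g_\theta:(\theta-\theta_0)^\top Q(\theta-\theta_0)\le\epsilon\}.$$

This is the exact level set of a least squares or ridge objective around its minimizer $\theta_0$. It is also the approximation that Turbal et al. (2026) use for linear models and last layers of networks. Assume that each $A(x)$ is a compact convex subset of $\{z:\theta_0^\top z>0\}$ and that $c(x,\cdot)$ is continuous and convex. A *basic program* minimizes $c(x,z)$ over $z\in A(x)$ subject to $|Bz|\le\theta_0^\top z$, for one applicant and a given matrix $B$.

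**Proposition 4 (Dimension-free approximation).** *There are universal constants $C$ and $L$ with the following property. Let $\delta\le\frac13$, $\beta\le\frac12$ and $n\ge C(d\log\frac1\delta+\log\frac1\beta)/\delta$, and suppose that $\mathrm{OPT}_{G_{L\epsilon/\delta}}(\delta)<\infty$. A solver that uses $O(nd\log d)$ basic programs and $O(d\log d)$ matrix exponentials achieves*

$$\Pr_S\big[\mathrm{inv}_{G_\epsilon}(\pi_S)\le3\delta\big]\ge1-\beta,\qquad \mathbb E_S\,\mathrm{cost}(\pi_S)\le\mathrm{OPT}_{G_{L\epsilon/\delta}}(\delta)+\beta.$$

The proof is in appendix D. It borrows Gaussian rounding from heavy-tailed mean estimation (Hopkins et al., 2020; Depersin and Lecué, 2022) and uses matrix multiplicative weights (Arora and Kale, 2007). The next result shows that enlarging the level set by about $1/\delta$ is unavoidable.

**Proposition 5 (The exponent is optimal).** *Assume the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every $\zeta\in(0,1)$ and every integer $D\ge1$, there are constants $\delta,\beta>0$ for which no randomized polynomial-time method achieves*

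$$\Pr\big[\mathrm{inv}_{G_\epsilon}(\pi)\le D\delta\big]\ge1-\beta,\qquad \mathbb E\,\mathrm{cost}(\pi)\le D\cdot\mathrm{OPT}_{G_{\epsilon/\delta^{1-\zeta}}}(\delta)+\beta$$

*on all instances where this optimum is finite. This holds even if $P$ is given explicitly, the sets $A(x)$ are line segments and the costs are affine.*

Here polynomial time covers both learning $\pi$ and drawing from it. The proof is in appendix E. It builds on the link between small-set expansion and tail bounds used by Barak et al. (2012) and Hopkins and Li (2019).

## 4 EXAMPLES

### 4.1 The Cost of Pointwise Invariance

**Linear models.** Let $x=(x_1,x_\perp)$ be standard normal in $\mathbb R^d$, conditioned on $x_1\le0$. Let $\theta_0=e_1$, $Q=I$ and $0<\epsilon\le\frac12$. We use the unnormalized cost $|z-x|$.

| Recommendation | Expected cost | Invalidation rate |
|---|---|---|
| Nearest accepted point | $\sqrt{2/\pi}$ | $1/2$ |
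| Any pointwise invariant point | at least $\sqrt{\epsilon(d-2)}$ | $0$ |
| Optimal $\delta$-invariant policy | at most $\sqrt{2/\pi}+2\sqrt{\epsilon\log(1/\delta)}$ | at most $\delta$ |

The first row is the limit of $z=(s,x_\perp)$ as $s\downarrow0$. A tilted hyperplane rejects half of these points. They all have positive Gaussian density, so lying in the support of the data does not by itself give invariance.

For the second row, pointwise invariance means $\sqrt{1-\epsilon}\,z_1>\sqrt\epsilon\,|z_\perp|$. Cauchy–Schwarz gives

$$|z-x|\ge\sqrt{1-\epsilon}\,(z_1-x_1)+\sqrt\epsilon\,(|x_\perp|-|z_\perp|)\ge\sqrt\epsilon\,|x_\perp|,$$

and $\mathbb E|x_\perp|\ge\sqrt{d-2}$.

For the third row, take $s=2\sqrt{\epsilon\log(1/\delta)}$. Every model in $G_\epsilon$ has $|\theta_\perp|/\theta_1\le\sqrt{2\epsilon}$, so it rejects $(s,x_\perp)$ with probability at most $e^{-s^2/(4\epsilon)}=\delta$.

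**Flexible models.** Suppose that $f$ makes no mistakes on a training set of distinct points, a fraction $p$ of which are positive. Suppose also that $\epsilon$ allows at least one mistake, and that the class can reject any given point while agreeing with $f$ on all other training points. Then no pointwise invariant recommendation exists. Yet recommending a uniformly random positive training point, if these are admissible, is $\epsilon/p$-invariant. In this example the protection comes from spreading the recommendations over the data.

### 4.2 Why the Cohort Is Redrawn

Let applicants be uniform on $[0,1]$. Let recommendations be real numbers that encode finite subsets of $[0,1]$, all admissible at cost zero. Let $G$ consist of all models that reject exactly one point, so $v=1$.

Consider the solver that assigns to each member the set of the other members. Almost surely its rate is $1/m$, so it solves (1) when $m\ge1/\delta$. If the $m-1$ companions were kept fixed, every new applicant would receive the same point, and the invalidation rate would be one. With companions redrawn as in definition 3, proposition 1 applies to this same solver.

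## 5 CONCLUSION

Invariant counterfactual recommendations can be learned at minimal cost for every class of finite VC dimension, and (2) is the optimal number of applicants. For ellipsoids of linear models we have also determined, under the Small-Set Expansion Hypothesis, the best exponent that polynomial-time methods can achieve.

The guarantees concern randomized policies and fractions of a population or group. They do not certify each individual, which section 4 shows can be impossible. We have not evaluated the method empirically. Which nonlinear model classes admit an efficient solver without oracles remains open.

## References

- Agrawal, S. and Devanur, N. R. (2015). Fast algorithms for online stochastic convex programming. *SODA*.
- Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.
- Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*.
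- Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D. and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*.
- Breiman, L. (2001). Statistical modeling: The two cultures. *Statistical Science*.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Depersin, J. and Lecué, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Annals of Statistics*.
- Devanur, N. R., Jain, K., Sivan, B. and Wilkens, C. A. (2019). Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM*.
- Ehyaei, A.-R., Shirali, A. and Samadi, S. (2025). Collective counterfactual explanations: Balancing individual goals and collective dynamics. *NeurIPS*.
- Hamman, F., Noorani, E., Mishra, S., Magazzeni, D. and Dutta, S. (2023). Robust counterfactual explanations for neural networks with probabilistic guarantees. *ICML*.
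- Hanneke, S. and Shaeiri, A. (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- Hopkins, S. B. and Li, J. (2019). How hard is robust mean estimation? *COLT*.
- Hopkins, S. B., Li, J. and Zhang, F. (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS*.
- Jabbari, S. (2026). Optimizing recourse under predictive multiplicity. arXiv:2611.05774.
- Jiang, J., Leofante, F., Rago, A. and Toni, F. (2024). Robust counterfactual explanations in machine learning: A survey. arXiv:2402.01928.
- Kayastha, K., Gkatzelis, V. and Jabbari, S. (2024). Learning-augmented robust algorithmic recourse. arXiv:2410.01580.
- Kearns, M., Neel, S., Roth, A. and Wu, Z. S. (2018). Preventing fairness gerrymandering. *ICML*.
- Kesselheim, T., Radke, K., Tönnis, A. and Vöcking, B. (2014). Primal beats dual on online packing LPs in the random-order model. *STOC*.
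- Kyaw, P., Kayastha, K. and Jabbari, S. (2025). Optimal robust recourse with $L^p$-bounded model change. arXiv:2509.21293.
- Leofante, F., Botoeva, E. and Rajani, V. (2023). Counterfactual explanations and model multiplicity: A relational verification view. *KR*.
- Li, Y., Long, P. M. and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences* 62, 516–527.
- Marx, C., Calmon, F. and Ustun, B. (2020). Predictive multiplicity in classification. *ICML*.
- Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- Pawelczyk, M., Broelemann, K. and Kasneci, G. (2020). On counterfactual explanations under predictive multiplicity. *UAI*.
- Raghavendra, P. and Steurer, D. (2010). Graph expansion and the unique games conjecture. *STOC*.
- Raghavendra, P., Steurer, D. and Tulsiani, M. (2012). Reductions between expansion problems. *CCC*; arXiv:1011.2586.
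- Turbal, B., Voitsitska, I. and Semenova, L. (2026). ElliCE: Efficient and provably robust algorithmic recourse via the Rashomon sets. arXiv:2602.07674.
- Upadhyay, S., Joshi, S. and Lakkaraju, H. (2021). Towards robust and reliable algorithmic recourse. *NeurIPS*.

## A Proof of proposition 1

### A.1 From cohorts to the population

Fix any solver. For a cohort $U$, let $\mathbf z$ be its output after a uniform shuffle, and put

$$\tau(U)=\sup_{g\in G}\mathbb E\Big[\frac1m\sum_i\ell_g(z_i)\Big],\qquad \kappa(U)=\mathbb E\,\mathrm{cost}(\mathbf z).$$

The expectations are over the shuffle and the solver's randomness. For $\alpha\in(0,\frac14]$, put $\xi=\delta^{-v}e^{-\alpha^2\delta m/K}$, where $K$ is the constant of lemma 2 in appendix F.

**Lemma 1.** *Let $U\sim P^m$ and $\tau_0\ge0$. Suppose that $\xi\le\beta\delta/8$ and $\mathbb E(\tau(U)-\tau_0)_+\le\alpha\beta\delta/2$. Then $\mathbb E\,\mathrm{cost}(\pi_S)=\mathbb E\,\kappa(U)$, and with probability at least $1-\beta$,*

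$$\mathrm{inv}_G(\pi_S)\le\frac{(1+\alpha)\tau_0+2\alpha\delta}{1-\alpha}.$$

*Proof.* Write $S=(x_1,\dots,x_n)$. Let $T$ range over the $(m-1)$-subsets of $[n]$ and $J$ over the $m$-subsets. Let $\pi_T$ be the policy that always uses the companions $x_T$, so that $\pi_S=\operatorname{avg}_T\pi_T$. For a function $\varphi(x,z)\in[0,1]$, define

$$\varphi_T(x)=\mathbb E_{z\sim\pi_T(x)}\varphi(x,z),\qquad a_T(\varphi)=\mathbb E_{x\sim P}\,\varphi_T(x),\qquad b_T(\varphi)=\frac1m\sum_{i\notin T}\varphi_T(x_i).$$

Thus $a_T$ is a population average and $b_T$ is an out-of-bag average.

*Step 1: out-of-bag equals in-bag.* The map $(T,i)\mapsto(T\cup\{i\},i)$ is a bijection from pairs with $i\notin T$ to pairs $(J,i)$ with $i\in J$. Since $n=2m-1$, there are equally many sets $T$ and $J$. Hence

$$\operatorname{avg}_Tb_T(\varphi)=\operatorname{avg}_J\frac1m\sum_{i\in J}\varphi_{J\setminus\{i\}}(x_i).$$

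Because of the shuffle, the $m$ terms belonging to $J$ are expectations in the same experiment, namely running the solver on the cohort $x_J$. So for every sample and every $g\in G$,

$$\operatorname{avg}_Tb_T(\ell_g)\le\operatorname{avg}_J\tau(x_J),\qquad \operatorname{avg}_Tb_T(c)=\operatorname{avg}_J\kappa(x_J). \tag{4}$$

Since $\mathbb E\,b_T(c)=\mathbb E\,a_T(c)$, the cost identity follows.

*Step 2: out-of-bag estimates the population.* Fix $T$. For each $i\notin T$, independently draw $z_i\sim\pi_T(x_i)$. Given $x_T$, the $m$ pairs $(x_i,z_i)$ are independent and identically distributed. Let $\Delta_T$ be their deviation in the sense of lemma 2. By (9), for all $g\in G$,

$$(1-\alpha)a_T(\ell_g)\le\frac{1+\alpha}m\sum_{i\notin T}\ell_g(z_i)+\alpha\delta+3(\Delta_T-\alpha)_+.$$

Take expectations over the $z_i$ with $S$ fixed. This gives

$$(1-\alpha)a_T(\ell_g)\le(1+\alpha)b_T(\ell_g)+\alpha\delta+R_T, \tag{5}$$

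where $R_T=3\,\mathbb E[(\Delta_T-\alpha)_+\mid S]$ does not depend on $g$. By (10), $\mathbb E R_T\le3\alpha\xi$.

*Step 3: averaging.* Average (5) over $T$, apply (4), and take the supremum over $g$:

$$(1-\alpha)\,\mathrm{inv}_G(\pi_S)\le(1+\alpha)\tau_0+\alpha\delta+Y,$$

where

$$Y=(1+\alpha)\operatorname{avg}_J(\tau(x_J)-\tau_0)_++\operatorname{avg}_TR_T\ \ge 0.$$

We have $\mathbb EY\le\frac58\alpha\beta\delta+\frac38\alpha\beta\delta=\alpha\beta\delta$. By Markov's inequality, $Y\le\alpha\delta$ with probability at least $1-\beta$. ∎

### A.2 Main argument

Let $\alpha=\gamma/12$ and $\tau_0=(1+4\alpha)\delta$, which is the threshold in (1). Choose $C$ so that (2) implies $\xi\le\beta^2\delta/8$.

Fix any $\delta$-invariant policy $\pi^*$. For $U\sim P^m$, independently draw $z_i^*\sim\pi^*(x_i)$, and let $\Delta$ be the deviation of this sample. Since $(1+2\alpha)/(1-\alpha)\le1+4\alpha$, (9) and (10) give

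$$\mathrm{rate}_G(\mathbf z^*)\le(1+4\alpha)\delta+4(\Delta-\alpha)_+,\qquad \Pr\big[\mathrm{rate}_G(\mathbf z^*)>(1+4\alpha)\delta\big]\le\xi. \tag{6}$$

*Invariance.* The exact solver's rate is at most $\max\{\tau_0,\mathrm{rate}_G(\mathbf z^*)\}$. Hence $\mathbb E(\tau(U)-\tau_0)_+\le4\alpha\xi\le\alpha\beta\delta/2$. By lemma 1, with probability at least $1-\beta$,

$$\mathrm{inv}_G(\pi_S)\le\frac{1+7\alpha+4\alpha^2}{1-\alpha}\,\delta\le(1+12\alpha)\delta=(1+\gamma)\delta.$$

*Expected cost.* If $\mathbf z^*$ is feasible for (1), the solver pays at most $\mathrm{cost}(\mathbf z^*)$. Otherwise it pays at most one. Put $c^*(x)=\mathbb E_{z\sim\pi^*(x)}c(x,z)$ and $q(U)=\Pr[\mathbf z^*\text{ is infeasible}\mid U]$. Then

$$\kappa(U)\le\frac1m\sum_ic^*(x_i)+q(U),\qquad\mathbb E\,q(U)\le\xi. \tag{7}$$

Lemma 1 gives $\mathbb E\,\mathrm{cost}(\pi_S)\le\mathrm{cost}(\pi^*)+\beta$.

*Cost with high probability.* By (4) and (7),

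$$\mathrm{cost}(\pi_S)\le\operatorname{avg}_T\big(a_T(c)-b_T(c)\big)+\frac1n\sum_{i=1}^nc^*(x_i)+\operatorname{avg}_Jq(x_J).$$

Hoeffding's lemma, applied given $x_T$, yields $\mathbb E e^{\lambda(a_T(c)-b_T(c))}\le e^{\lambda^2/(8m)}$. By convexity the same bound holds for the average over $T$.

Put $t=\sqrt{\log(3/\beta)/n}$. The first term therefore exceeds $t$ with probability at most $e^{-2mt^2}\le\beta/3$. The second exceeds $\mathrm{cost}(\pi^*)+t$ with probability at most $\beta/3$, by Hoeffding's inequality. The third exceeds $\beta$ with probability at most $\xi/\beta\le\beta/3$.

The policy $\pi_S$ does not depend on $\pi^*$. Letting $\mathrm{cost}(\pi^*)$ decrease to $\mathrm{OPT}_G(\delta)$ completes the proof. ∎

## B Proof of proposition 2

**The level set.** Let $k\ge r\ge1$ be integers such that $w=\delta/r$ satisfies $2kw\le1$. Suppose that there are points $z_0$ and $z_j^\pm$, $j\in[k]$, with two properties. Some $f\in\mathcal F$ accepts all of them. For any $r$ of the points $z_j^\pm$, some model in $\mathcal F$ rejects exactly those among the $2k+1$ points.

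Label all points positive, and repeat $z_0$ exactly $r+1$ times. Let $G$ be the level set of models that make at most $r$ mistakes on this training set. Every model in $G$ accepts $z_0$. Call the probability that a policy recommends $z_j^\pm$ the *load* of that point. For policies supported on our points, the invalidation rate is the sum of the $r$ largest loads.

**The population.** Put $\lambda=4\gamma\le\frac12$. For $\sigma\in\{\pm1\}^k$, let $P_\sigma$ have the following types of applicants.

| Type | Admissible points | Probability |
|---|---|---|
| $(j,+)$ | $z_j^+$ | $w(1+\lambda\sigma_j)/2$ |
| $(j,-)$ | $z_j^-$ | $w(1-\lambda\sigma_j)/2$ |
| $(j,0)$ | $z_j^+,\ z_j^-$ | $w$ |
| $0$ | $z_0$ | $1-2kw$ |

Sending type $(j,0)$ to $z_j^+$ with probability $(1-\lambda\sigma_j)/2$ makes every load equal to $w$. This policy is $\delta$-invariant.

Suppose that a learned policy sends type $(j,0)$ to $z_j^+$ with probability $p_j$. Read it as the guess $\hat\sigma_j=+1$ if $p_j<\frac12$, and $\hat\sigma_j=-1$ otherwise. A wrong guess gives one of $z_j^\pm$ a load of at least $w(1+\lambda/2)$. So $r$ wrong guesses give an invalidation rate of at least $(1+2\gamma)\delta$, and the method fails.

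**Counting wrong guesses.** Draw $\sigma$ uniformly. Reveal the sample, but hide the signs of the types $(j,\pm)$. The revealed information is independent of $\sigma$. It includes the number $N_j$ of hidden signs for each $j$, and $\mathbb EN_j=nw$.

Given the whole sample and the method's randomness, the $\sigma_j$ are independent. The number of wrong guesses therefore stochastically dominates that of the coordinatewise Bayes rule. Given only the revealed information, the errors of the Bayes rule are independent. By fact 1, its $j$-th error has probability at least

$$\tfrac14(1-\lambda^2)^{N_j}\ge\tfrac14e^{-32\gamma^2N_j}.$$

For $k=r=1$, Jensen's inequality shows that the failure probability is at least $\frac14e^{-32\gamma^2\delta n}$.

For general $k$, we have $\sum_jN_j\le2knw$ with probability at least $\frac12$. Then at least $k/2$ indices have $N_j\le4nw$. If $\frac k8e^{-128\gamma^2nw}\ge r$, fact 2 gives at least $r$ errors with conditional probability at least $\frac12$. The method then fails with probability at least $\frac14>\beta$.

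In these two constructions, success thus requires, respectively,

$$n\ge\frac{\log(1/(4\beta))}{32\gamma^2\delta}\qquad\text{and}\qquad n\ge\frac{r\log(k/(8r))}{128\gamma^2\delta}. \tag{8}$$

**Choosing the points.** In both parts of the proposition, three shattered points give the first bound in (8).

For (a), take $r=\lfloor d/2\rfloor$ and $k=\lfloor r/(2\delta)\rfloor$. Use the points $(t,t^2,\dots,t^d)$ for $t=0,\dots,2k$. For a set $B$ of $r$ indices, the polynomial $\prod_{b\in B}(t-b)^2-\frac12$ defines an affine classifier that rejects exactly $B$. Also $k/(8r)\ge1/(32\delta)\ge\delta^{-1/6}$, so the second bound is $\Omega(d\log(1/\delta)/(\gamma^2\delta))$.

For (b) with $v\ge33$, take $r=\lfloor(v-1)/32\rfloor$, $k=16r$ and a shattered set. For $v<33$, the first bound already suffices.

In each part, choose the construction that gives the larger bound. ∎

## C Proof of proposition 3

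Keep $\alpha$, $\tau_0$ and $\mathbf z^*$ from appendix A.2, and put $\eta=\alpha\beta\delta/10$. Since $\beta\le\gamma$, we may choose $C$ so that $\xi\le\eta$. We may assume $N\ge2$.

**The solver.** For each budget $b\in\{\eta,2\eta,\dots,\lceil1/\eta\rceil\eta\}$, consider the *tests*

$$c(x,z)-b\qquad\text{and}\qquad\ell_g(z)-\tau_0\quad(g\in G).$$

Run $R=\lceil\eta^{-2}\log N\rceil$ rounds. Round $t$ proceeds as follows.

1. Member $i$ holds the distribution $p_{i,t}$ of lemma 3 on $A(x_i)$, with past losses $h_1(x_i,\cdot),\dots,h_{t-1}(x_i,\cdot)$. The sampler can draw from it.
2. Let $\nu_t$ be the law of $(x_i,z)$ for uniform $i$ and $z\sim p_{i,t}$. Draw $O((v+\log(R/\eta))/\eta^2)$ points from $\nu_t$.
3. Use the auditor to find a test $h_t$ with the largest empirical mean, and call that mean $e_t$.

Accept $b$ if $\operatorname{avg}_te_t\le2\eta$. Take the smallest accepted budget, or any budget if none is accepted. Choose $t$ uniformly and return $z_i\sim p_{i,t}$. The work is polynomial as claimed.

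**Analysis.** By the VC inequality and a union bound, with probability at least $1-\eta$ all empirical means in all rounds are accurate within $\eta$. Assume this, and assume that $\mathbf z^*$ is feasible for (1).

If $b\ge\mathrm{cost}(\mathbf z^*)$, every test has nonpositive mean on $\mathbf z^*$. Averaging lemma 3 over the members gives $\operatorname{avg}_t\nu_t(h_t)\le\eta$, so $b$ is accepted. The chosen budget is therefore at most $\mathrm{cost}(\mathbf z^*)+\eta$. For an accepted budget, every test $h$ satisfies

$$\operatorname{avg}_t\nu_t(h)\le\operatorname{avg}_te_t+\eta\le3\eta.$$

Allowing for inaccurate estimates, we obtain $\tau(U)\le\tau_0+4\eta$ and $\kappa(U)\le\mathrm{cost}(\mathbf z^*)+5\eta$ whenever $\mathbf z^*$ is feasible. By (6),

$$\mathbb E(\tau(U)-\tau_0)_+\le5\eta=\alpha\beta\delta/2,\qquad\mathbb E\,\kappa(U)\le\mathrm{cost}(\pi^*)+6\eta.$$

Lemma 1 gives (3), as in appendix A.2. ∎

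## D Proof of proposition 4

Put $L=250000$, $s=\delta/25$ and

$$\psi(z)=\frac{\sqrt\epsilon\,Q^{-1/2}z}{\theta_0^\top z}.$$

Write parameters as $\theta=\theta_0-\sqrt\epsilon\,Q^{-1/2}u$. Then $g_\theta$ rejects an admissible $z$ exactly when $u^\top\psi(z)\ge1$. The set $G_\epsilon$ corresponds to $|u|\le1$, and $G_{L\epsilon/\delta}$ to $|u|\le100/\sqrt s$. Call an assignment *good* if its rate on $G_{L\epsilon/\delta}$ is at most $1.1\delta$.

**Gaussian rounding.** Let $\mathbf z^*$ be good, and let $M$ be positive semidefinite with trace one. We claim that the set

$$E=\{i:\psi(z_i^*)^\top M\psi(z_i^*)>s\}$$

has at most $2.4\delta m$ elements.

Draw $u\sim\mathcal N(0,400M/s)$. By Markov's inequality, $|u|>100/\sqrt s$ with probability at most $1/25$. For $i\in E$, the variable $u^\top\psi(z_i^*)$ is centred normal with standard deviation above $20$, so it lies in $(-1,1)$ with probability at most $1/25$. By the symmetry $u\mapsto-u$,

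$$\Pr\big[|u|\le100/\sqrt s\ \text{ and }\ u^\top\psi(z_i^*)\ge1\big]\ge\tfrac12\big(1-\tfrac2{25}\big)=0.46.$$

For each $u$, this event occurs for at most $1.1\delta m$ indices. Hence $0.46|E|\le1.1\delta m$, which proves the claim.

**The solver.** First compute each member's cheapest admissible point. Put $\rho=2sd$ and $R=\lceil d\log d\rceil$. For $t=1,\dots,R$, proceed as follows.

1. Set $Y_t=\exp\big(\rho^{-1}\sum_{j<t}B_j\big)$ and $M_t=\frac12\big(Y_t/\operatorname{tr}Y_t+I/d\big)$.
2. For each member, find the cheapest admissible $z$ with $\psi(z)^\top M_t\psi(z)\le s$. This is a basic program. Record its extra cost over the member's cheapest point, which is $\infty$ if the program is infeasible.
3. Exempt the $\lfloor2.4\delta m\rfloor$ members with the largest extra costs, and give them their cheapest points. Give all others their points from step 2. Call this assignment $\mathbf z^t$.
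4. Set $B_t=\frac1m\sum_{i\text{ not exempt}}\psi(z_i^t)\psi(z_i^t)^\top$.

Return $\mathbf z^t$ for a uniformly random $t$. If a member who is not exempt ever has an infeasible program, stop and return the cheapest points.

**Cost.** Suppose that a good $\mathbf z^*$ exists, and apply the claim with $M=M_t$. For $i\notin E$, the point $z_i^*$ is feasible in step 2, so the solver does not stop. Exempting $E$ would cost at most $\mathrm{cost}(\mathbf z^*)$. Step 3 chooses the best exempt set of the permitted size, so $\mathrm{cost}(\mathbf z^t)\le\mathrm{cost}(\mathbf z^*)$ for all $t$.

**Invariance.** Members who are not exempt satisfy $|\psi|^2\le\rho$ and $\psi^\top Y_t\psi\le2s\operatorname{tr}Y_t$. Thus $0\preceq B_t\preceq\rho I$ and $\operatorname{tr}(Y_tB_t)\le2s\operatorname{tr}Y_t$. Fact 3 and the bound $e^y\le1+2y$ on $[0,1]$ give

$$\operatorname{tr}Y_{t+1}\le\operatorname{tr}\big(Y_te^{B_t/\rho}\big)\le(1+2/d)\operatorname{tr}Y_t.$$

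Since $\operatorname{tr}Y_1=d$, it follows that

$$\lambda_{\max}(\operatorname{avg}_tB_t)\le\frac\rho R\Big(\log d+\frac{2R}d\Big)\le6s=0.24\delta.$$

Now use $\mathbf 1[u^\top\psi\ge1]\le(u^\top\psi)^2$ for $|u|\le1$, and count every exempt member as rejected. For $G_\epsilon$, this gives $\tau(U)\le2.64\delta$ whenever a good assignment exists.

**Conclusion.** Take $v=d$, $\alpha=1/40$ and $\tau_0=2.64\delta$, and choose $C$ so that $\xi\le\beta\delta/80$. Let $\pi^*$ be $\delta$-invariant for $G_{L\epsilon/\delta}$. By (6), its sampled assignment is good with probability at least $1-\xi$. Therefore

$$\mathbb E(\tau(U)-\tau_0)_+\le\xi\le\alpha\beta\delta/2,\qquad \mathbb E\,\kappa(U)\le\mathrm{cost}(\pi^*)+\xi.$$

Lemma 1 completes the proof, because $(1.025\cdot2.64+0.05)/0.975<3$. ∎

## E Proof of proposition 5

We reduce from lemma 4 and use its notation $V,\mu,W,a$. Inner products and norms $\|\cdot\|$ are those of $L^2(\mu)$. Put $b=\zeta/4$, and fix an even integer $k\ge8/(ab)$. For a sufficiently large perfect square $q$, set

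$$\delta=\frac1{2^{k+2}Dq},\qquad\beta=\frac\delta8,\qquad\eta=\delta^2,\qquad\Lambda=\frac{2^{k+2}}{\sqrt q}.$$

As $k$ and $D$ are fixed, $\Lambda=O(\sqrt\delta)$.

**The instance.** The feature space is $\mathbb R\times\mathbb R^V$. Write $\theta=(1+t,h)$ and $\theta_0=(1,0)$. Take the quadratic form $t^2/\delta^2+\|h\|^2$ and $\epsilon=1$. Applicants are vertices $i\sim\mu$. Applicant $i$ may choose any $s\in[0,1]$, at cost $s$, and move to

$$z_i(s)=\big(1,\,-(1-s)\Lambda W^k(i,\cdot)\big).$$

Then

$$\theta^\top z_i(s)=1+t-(1-s)\Lambda\,(W^kh)(i).$$

On the enlarged level set $G'=G_{1/\delta^{1-\zeta}}$ we have $|t|\le\sqrt\delta\le\frac12$ and $\|h\|\le\delta^{-(1-\zeta)/2}$. In particular $s=1$ is always accepted, so $\mathrm{OPT}_{G'}(\delta)\le1$.

**The YES case.** Let $X$ be the set given by lemma 4. Since $k$ is even, Jensen's inequality for the spectral measure gives $\langle\mathbf 1_X,W^k\mathbf 1_X\rangle\ge2^{-k}\mu(X)$. Since $0\le W^k\mathbf 1_X\le1$, we have $W^k\mathbf 1_X\ge2^{-k-1}$ on a set of measure at least $2^{-k-1}/q=2D\delta$.

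The model $\theta=(1,\sqrt q\,\mathbf 1_X)$ lies in $G_1$. It rejects each of these applicants unless $s>\frac12$. So every $D\delta$-invariant policy costs at least $\delta/2$, and the method's expected cost is at least $(1-\beta)\delta/2\ge\delta/4$.

**Smoothing in the NO case.** We claim that every $\varphi:V\to[0,1]$ with mean $\delta$ satisfies $\|W^k\varphi\|\le\delta^{1-b}$.

The operator $W$ preserves the mean and the range $[0,1]$, and it does not increase the norm. By the choice of $k$, it suffices to show that

$$\|\varphi\|\ge\delta^{1-b}\quad\text{implies}\quad\|W\varphi\|^2\le\delta^{ab/4}\|\varphi\|^2.$$

Split each of $\varphi$ and $\varphi'=W\varphi$ into a low part, where its values are at most $\delta^{1-b}$, and a high part. Each low part has norm at most $\delta^{1-b/2}\le\delta^{b/2}\|\varphi\|$. Let $\chi$ be the pointwise maximum of the two high parts. Its support has measure at most $2\delta^b$, and $\|\chi\|^2\le2\|\varphi\|^2$.

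Let $(i,j)$ be a stationary step of the walk. Apply the NO condition to the sets $\{\chi^2>y\}$ and integrate over $y\in[0,1]$:

$$\mathbb E\min(\chi(i),\chi(j))^2\le(2\delta^b)^a\|\chi\|^2+\delta^2\le5\delta^{ab}\|\varphi\|^2.$$

Also $\mathbb E\max(\chi(i),\chi(j))^2\le2\|\chi\|^2\le4\|\varphi\|^2$. The product $\chi(i)\chi(j)$ is the minimum times the maximum, so Cauchy–Schwarz gives $\langle\chi,W\chi\rangle\le5\delta^{ab/2}\|\varphi\|^2$. Therefore

$$\|\varphi'\|^2=\langle\varphi',W\varphi\rangle\le\langle\chi,W\chi\rangle+2\delta^{b/2}\|\varphi\|^2\le7\delta^{ab/2}\|\varphi\|^2.$$

For small $\delta$ this is at most $\delta^{ab/4}\|\varphi\|^2$, which proves the claim.

**The NO case.** Consider the policy $s=0$. Suppose that a model in $G'$ rejects a set of measure greater than $\delta$. On that set $\Lambda W^kh\ge\frac12$. Choose $\varphi:V\to[0,1]$ with mean $\delta$ supported there. Then

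$$\frac\delta2\le\Lambda\langle W^k\varphi,h\rangle\le\Lambda\,\delta^{1-\zeta/4}\,\delta^{-(1-\zeta)/2}=O(\delta^{1+\zeta/4}),$$

which is false for small $\delta$. Thus $\mathrm{OPT}_{G'}(\delta)=0$, and the method's expected cost is at most $\beta=\delta/8$.

Since $\delta$ is a constant, a constant number of independent runs distinguishes expected cost at least $\delta/4$ from expected cost at most $\delta/8$. A polynomial-time method would therefore solve the problem of lemma 4 in randomized polynomial time. ∎

## F Other Prerequisites

**Fact 1 (Le Cam).** For two equally likely distributions $p$ and $p'$, every test errs with probability at least $\frac14\big(\sum\sqrt{pp'}\big)^2$. For $N$ tosses of a coin with success probability $(1\pm\lambda)/2$, this equals $\frac14(1-\lambda^2)^N$.

**Fact 2.** A binomial variable whose mean is at least an integer $r$ is at least $r$ with probability at least $\frac12$.

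**Fact 3 (Golden–Thompson).** For real symmetric matrices, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.

We use three further published results.

**Lemma 2 (Li et al., 2001).** *There is a universal constant $K$ with the following property. Consider a family of $[0,1]$-valued functions of pseudo-dimension at most $v$, and $m$ independent draws from any distribution. Let $a_\ell$ and $\hat a_\ell$ be the true and empirical means of $\ell$. For $\delta\in(0,\frac12]$, the deviation*

$$\Delta=\sup_\ell\frac{|a_\ell-\hat a_\ell|}{a_\ell+\hat a_\ell+\delta}$$

*satisfies $\Pr[\Delta>y]\le\delta^{-v}e^{-y^2\delta m/K}$ for all $y>0$.*

For binary functions, pseudo-dimension equals VC dimension. Since $a_\ell+\hat a_\ell+\delta\le3$, every $\ell$ satisfies

$$|a_\ell-\hat a_\ell|\le\alpha(a_\ell+\hat a_\ell+\delta)+3(\Delta-\alpha)_+. \tag{9}$$

In all our applications $\xi=\delta^{-v}e^{-\alpha^2\delta m/K}$ is at most $1/e$, so $\alpha^2\delta m\ge K$. Integrating the tail, with $y^2\ge\alpha y$ for $y\ge\alpha$, gives

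$$\Pr[\Delta>\alpha]\le\xi,\qquad\mathbb E(\Delta-\alpha)_+\le\frac{K\xi}{\alpha\delta m}\le\alpha\xi. \tag{10}$$

**Lemma 3 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *Let $h_1,\dots,h_R$ be losses on a set of at most $N$ actions, each with values in an interval of length one. Let $p_t(z)$ be proportional to $\exp\big(-\sqrt{8\log N/R}\,\sum_{j<t}h_j(z)\big)$. Then*

$$\operatorname{avg}_t\,\mathbb E_{p_t}h_t\le\min_z\operatorname{avg}_th_t(z)+\sqrt{\log N/(2R)}.$$

For a weighted graph on $V$, let $W$ be its random walk operator and $\mu$ its stationary distribution. The expansion of a set $X$ is $1-\langle\mathbf 1_X,W\mathbf 1_X\rangle/\mu(X)$. The *Small-Set Expansion Hypothesis* (Raghavendra and Steurer, 2010) states that for every $\eta'>0$ there is $\delta'>0$ such that it is NP-hard to distinguish two cases: some set of measure $\delta'$ has expansion at most $\eta'$, or all such sets have expansion at least $1-\eta'$.

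**Lemma 4 (Raghavendra et al., 2012).** *Under this hypothesis, there is $a\in(0,1)$ such that for all integers $q\ge2$ and all $\eta>0$, it is NP-hard to distinguish:*

- *YES: some $X\subseteq V$ has $\mu(X)=1/q$ and $\langle\mathbf 1_X,W\mathbf 1_X\rangle\ge\mu(X)/2$.*
- *NO: every $X\subseteq V$ has $\langle\mathbf 1_X,W\mathbf 1_X\rangle\le\mu(X)^{1+a}+\eta$.*

This is Theorem 3.5 of their arXiv version, with its noise parameter fixed at a small constant. Their NO case is stated in terms of the Gaussian noise stability of a halfspace of measure $\mu(X)$, at a fixed correlation $\varrho\in(0,1)$. By Gaussian hypercontractivity that quantity is at most $\mu(X)^{2/(1+\varrho)}$, which gives $a=(1-\varrho)/(1+\varrho)$.
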